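# How Many Transitions per State Do Risk-aware Markov Decision Processes Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulation-based methods for large Markov decision processes with a Markov coherent risk measure. Existing methods for general risk measures draw enough transitions from each sampled state to estimate the risk there. For accuracy $\varepsilon$, this takes $\Omega(\varepsilon^{-p})$ transitions for the mean-semideviation of order $p$ and $e^{\Omega(1/\varepsilon)}$ for the entropic value-at-risk. We show that far fewer suffice when enough states are sampled. For every law-invariant coherent risk measure whose risk envelope has relative entropy at most $D\ge1$, about $D/\varepsilon$ transitions per state are enough, and in the worst case this is optimal up to logarithms. More generally, we determine the worst-case attainable error in terms of the risk assigned to rare events. For bounded risk envelopes, we also find the exact trade-off between states and transitions.

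## I. Introduction

A risk-aware Markov decision process (MDP) replaces the expectation in the Bellman equation by a coherent risk measure [2]. To handle large state spaces, Yu, Haskell and Xu [1] extended fitted value iteration [3] to this model. Their algorithm samples $n$ states, simulates $m$ transitions for each state and action, estimates the risk-to-go, and fits a function to the estimates. Its analysis requires $m$ to be large enough that the estimate is accurate at every sampled state [1, Assumption 2].

A risk-neutral learner has no such requirement. One transition per state suffices, because the errors at different states average out [4]. For a nonlinear risk measure they do not. This leads to our question: *how large must $m$ be for the whole class of risk measures, if $n$ may be any number that does not depend on the state space?*

Earlier work either estimates the risk state by state or restricts the model. The method of [5] uses repeated simulation, as [1] does. Methods that use one transition treat special risk measures and model an additional object, such as a dual variable [6] or a quantile [7]. The method of [8] uses a small batch, but for mini-batch risk measures, which have unbiased estimators by construction. Tabular bounds such as [9] grow with the number of states. In statistics, expectiles are the only law-invariant coherent risk measures that are elicitable from one observation [10], and [11] studies exact elicitation from several observations. To our knowledge, the attainable error for general coherent risk measures has not been determined.

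Our first contribution answers the question up to logarithms. Let $\phi(u)$ be the risk of a unit loss that occurs with probability $u$, and define

$$r_\phi(m)\triangleq\sup_{0<u\le1}\ \phi(u)\min\Big\{1,\frac{\log(e/u)}{m}\Big\}.\tag{1}$$

For every law-invariant coherent risk measure, we give an algorithm with error $O(r_\phi(m)\log^5m)$. Conversely, for every $\phi$ and $m$, some risk measure that charges at most $2\phi(u)$ for such a loss forces error $\Omega(r_\phi(m))$, however large $n$ is. Thus an event of probability $u$ costs about $\log(1/u)$ transitions per state, whereas statewise estimation pays $1/u$.

Our second contribution measures the price in states. For risk envelopes with bounded densities, the optimal worst-case error has exact order $(m\min\{m,\log n\})^{-1/2}$ once $n$ exceeds a fixed power of $m$. One fixed risk measure attains the lower bound for all $m$ and $n$. A polynomial saving in $m$ therefore costs exponentially many states in the worst case. Our results describe information limits, and we make no claim of computational efficiency.

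Several ingredients come from elsewhere. The advantage of rational over polynomial approximation goes back to Newman [14], and our weights are a form of Shepard's inverse-distance weights [15]. The pairwise comparison of candidates adapts the tournament of Xie and Jiang [4]. Equal mixtures over two level sets are the obstruction to elicitation used in [11]. Bias reduction by approximation, paired with moment matching, is a standard method [16]. The rate $(m\min\{m,\log n\})^{-1/2}$ is known for learning a population of Bernoulli parameters [12], [13]. Here each state carries an arbitrary distribution, and the main new step is a low-degree rational approximation of the risk on the space of all such distributions.

Section II sets up the model, and Section III states the algorithm and the main results. Section IV treats estimation of the risk-to-go, and Section V treats the trade-off. Section VI proves the theorems, and Section VII concludes. The lemmas are proved in the Appendix.

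## II. Preliminaries

### A. Risk measures

Throughout, a *risk measure* is a law-invariant coherent risk measure on the bounded random variables of an atomless probability space. A *distortion* is a continuous, concave, nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. By Kusuoka's theorem [17], [18], every risk measure has a family $\mathcal G$ of distortions such that

$$\rho(X)=\sup_{g\in\mathcal G}\rho_g(X),\qquad \rho_g(X)\triangleq\int_0^1g(\mathbb P(X>t))\,dt,\qquad 0\le X\le1.\tag{2}$$

Conversely, every nonempty family defines a risk measure. We write $\rho(\nu)$ when $X$ has law $\nu$. Also, $\rho(X)=\sup_h\mathbb E[hX]$ over a set of probability densities $h$, called the *risk envelope*.

The *tail function* of $\rho$ is

$$\phi(u)\triangleq\rho(\mathrm{Bernoulli}(u))=\sup_{g\in\mathcal G}g(u).$$

It is nondecreasing, $\phi(u)/u$ is nonincreasing, and $u\le\phi(u)\le1$. In particular, $r_\phi(m)\ge1/m$. The densities in the envelope are bounded by $\kappa$ exactly when $\phi(u)\le\kappa u$ for all $u$.

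### B. Risk-aware MDP

Consider an MDP $(\mathbb S,\mathbb A,P,c,\gamma)$ with a Borel state space, finitely many actions and $0<\gamma<1$. Costs are scaled so that $0\le c\le1-\gamma$. We use action values, so that a greedy policy can be computed without knowing $P$. For $f:\mathbb S\times\mathbb A\to[0,1]$, put $J_f=\min_af(\cdot,a)$ and

$$[Tf](s,a)\triangleq c(s,a)+\gamma\rho\big(J_f(Y^{s,a})\big),\qquad Y^{s,a}\sim P(\cdot|s,a).$$

The operator $T$ is a $\gamma$-contraction in the supremum norm. Its fixed point $f^*$ gives the optimal risk-to-go $J^*=J_{f^*}$. The risk-to-go of a stationary deterministic policy $\pi$ solves $J^\pi(s)=c(s,\pi(s))+\gamma\rho(J^\pi(Y^{s,\pi(s)}))$ [2].

An *$(n,m)$-sample* consists of i.i.d. states $s_1,\dots,s_n\sim\mu$ and, for each $i$ and $a$, independent transitions $Y_1^{i,a},\dots,Y_m^{i,a}\sim P(\cdot|s_i,a)$. An algorithm receives this sample and returns a policy. It knows $\rho$, $c$, $\gamma$, $\mu$, and the objects $C_\mu$ and $\mathcal F$ below.

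**Assumption 1.** $P(\cdot|s,a)\le C_\mu\,\mu(\cdot)$ for all $(s,a)$.

This is the sufficient coverage condition of [1, Lemma 2], imposed on the nominal kernel only. It does not follow from the more general Assumption 3 of [1].

**Assumption 2.** $\mathcal F$ is a finite family of measurable functions $\mathbb S\times\mathbb A\to[0,1]$.

We write $d_{\mathcal F}\triangleq\min_{f\in\mathcal F}\|f-f^*\|_\infty$. We do not assume that $T$ maps $\mathcal F$ into itself.

### C. Notation

The symbol $C$ denotes a large absolute constant that may change from line to line. For a failure probability $\delta\in(0,1)$, the effective number of states is

$$N\triangleq\frac{n}{C_\mu^2|\mathbb A|^2\log(2|\mathcal F||\mathbb A|/\delta)}.$$

Given $\phi$ and $m$, let $L$ be the smallest positive integer with $\phi(e^{-L})\le r_\phi(m)$. By (1), $L\le m$.

## III. The algorithm and main results

We approximate the risk by a ratio of two expectations.

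**Definition 1.** A pair of measurable functions $U,W:[0,1]^m\to[-B,B]$ is a *ratio estimator* with accuracy $\beta$ and size $B$ if, for $m$ i.i.d. observations from any law $\nu$ on $[0,1]$,

$$\mathbb EW\ge1,\qquad\Big|\frac{\mathbb EU}{\mathbb EW}-\rho(\nu)\Big|\le\beta.$$

Neither $U$ nor $W$ need be informative at a single state, and both can be negative. The algorithm sums them over many states before dividing.

> **Algorithm 1: Selection by pooled residuals**
>
> **Input:** a ratio estimator $(U,W)$ with accuracy $\beta$, and a threshold $\zeta>0$.
>
> 1. Draw an $(n,m)$-sample.
> 2. For each $f\in\mathcal F$ and $a\in\mathbb A$:
>    - Let $U_i,W_i$ be the values of $U,W$ at $(J_f(Y_j^{i,a}))_{j=1}^m$.
>    - Form the sets $\{s:\pm(f-f')(s,a)>t\}$ for $f'\in\mathcal F$ and $t\in\{0,\beta,2\beta,\dots\}\cap[0,1]$. Those with $\mu$-measure at least $\zeta$ are the *test sets*.
>    - For each test set $E$, compute
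> $$\Gamma(f,a,E)=\frac{\sum_{i:s_i\in E}\big[(f-c)(s_i,a)W_i-\gamma U_i\big]}{\sum_{i:s_i\in E}W_i}.$$
> 3. Choose $\hat f\in\mathcal F$ minimizing $\max_{a,E}|\Gamma(f,a,E)|$. An empty maximum is $0$, and division by zero gives $\infty$.
>
> **Output:** a policy $\hat\pi$ greedy for $\hat f$.

### A. Upper bound

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\rho$ be any risk measure, and let $m\ge2$. If $\log N\ge Cm(L+\log m)$, then Algorithm 1 with suitable inputs satisfies, with probability at least $1-\delta$,*

$$\|J^{\hat\pi}-J^*\|_{1,\mu}\le\frac{10d_{\mathcal F}+C\,r_\phi(m)\log^5m}{(1-\gamma)^2}.$$

### B. Lower bound

Call an instance *elementary* if $\mathbb S$ is finite, $|\mathbb A|=|\mathcal F|=2$, $C_\mu=10$, and $Tf=f^*\in\mathcal F$ for both $f\in\mathcal F$. Such an instance has no approximation error and no inherent Bellman error.

**Theorem 2.** *Let $\phi$ be any tail function and let $m\ge1$. There is a risk measure with tail function at most $2\phi$ that has the following property. For every $n$ and every algorithm using an $(n,m)$-sample, there is an elementary instance on which, with probability at least $1/4$,*

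$$\|J^{\hat\pi}-J^*\|_{1,\mu}\ge\gamma\,r_\phi(m)/C.$$

The rate takes a simple form under an entropy bound.

**Corollary 1.** *If $\mathbb E[h\log h]\le D$ throughout the risk envelope, then $r_\phi(m)\le(D+2)/m$. Conversely, for $D\ge1$ and every $m$, some risk measure obeying this entropy bound forces error $\gamma\min\{1,D/m\}/C$ in the sense of Theorem 2.*

Hence, for fixed $\gamma$, small $\varepsilon$, $D\ge1$ and $d_{\mathcal F}=0$, this class needs $D/\varepsilon$ transitions per state, up to logarithmic factors. The lower bounds concern the worst member of a class. A particular member, such as the expectation, can be easier.

## IV. Risk-to-go estimation

We first record the limits of ordinary estimators, even when only their bias matters.

**Lemma 1.** *Suppose that $\phi(u)\ge3\varepsilon>0$, and let $\hat\rho$ be a function of $m$ i.i.d. observations.*

1. *If $\mathbb P(|\hat\rho-\rho(\nu)|>\varepsilon)\le1/4$ for every law $\nu$ on $[0,1]$, then $m\ge1/(2u)$.*
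2. *If $|\mathbb E\hat\rho-\rho(\nu)|\le\varepsilon$ for every such $\nu$, then $m\ge\sqrt{\varepsilon/(4u)}$.*

**Example 1 (Mean-semideviation).** Let $\rho(X)=\mathbb EX+b\|(X-\mathbb EX)_+\|_p$ with $0<b\le1$. Then $\phi(u)=u+b(1-u)u^{1/p}$, which lies between $bu^{1/p}$ and $2u^{1/p}$. Statewise estimation needs $m=\Omega(\varepsilon^{-p})$. (In particular, the $\varepsilon^{-2}$ rate stated in [1, Lemma 3] cannot hold for $p>2$.) In contrast, $r_\phi(m)\le2p/m$ and $L=O(p\log m)$.

**Example 2 (Conditional value-at-risk).** The envelope of $\mathrm{CVaR}_\alpha$ has densities at most $1/(1-\alpha)$. Corollary 1 therefore applies with $D=\log(1/(1-\alpha))$, and it also applies to every risk measure dominated by $\mathrm{CVaR}_\alpha$.

**Example 3 (Entropic value-at-risk [19]).** Here the envelope is $\{h:\mathbb E[h\log h]\le D\}$. Densities with two values give $\phi(u)\ge\min\{1,D/\log(1/u)\}$. For fixed $D$, both parts of Lemma 1 force $m=e^{\Omega(1/\varepsilon)}$. Theorem 1 needs only $m=O(\varepsilon^{-1}\log^5(1/\varepsilon))$.

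The next lemma is the source of these savings.

**Lemma 2.** *For every risk measure and every $m\ge2$, there is a ratio estimator with accuracy $Cr_\phi(m)\log^5m$ and size $\exp(Cm(L+\log m))$.*

For bounded densities, the denominator and the logarithms can be removed, and accuracy can be exchanged for size.

**Lemma 3.** *Suppose that $\phi(u)\le\kappa u$ for all $u$. For integers $1\le k\le m$, there is a ratio estimator with $W\equiv1$, accuracy $C\kappa/\sqrt{mk}$ and size $e^{Ck}$.*

## V. Trade-off between states and transitions

Theorem 1 uses exponentially many states. The next result shows how much can be achieved with fewer.

**Theorem 3.**

1. *Let Assumptions 1 and 2 hold, let $\phi(u)\le\kappa u$ for all $u$, and let $N\ge Cm^6$. Then Algorithm 1 with suitable inputs satisfies, with probability at least $1-\delta$,*
$$\|J^{\hat\pi}-J^*\|_{1,\mu}\le\frac1{(1-\gamma)^2}\bigg[10d_{\mathcal F}+\frac{C\kappa}{\sqrt{m\min\{m,\log N\}}}\bigg].$$
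2. *There is one risk measure $\rho^\star$ with $\phi(u)\le2u$ that has the following property. For all $m,n\ge1$ and every algorithm, there is an elementary instance on which, with probability at least $1/4$,*
$$\|J^{\hat\pi}-J^*\|_{1,\mu}\ge\frac{\gamma}{C\sqrt{m\min\{m,\log(4n)\}}}.$$

For $\rho^\star$ and fixed $\gamma$, the threshold is thus $m=\Theta(1/\varepsilon)$. Above it, one needs $\log(4n)=\Omega(1/(m\varepsilon^2))$. So a polynomial number of states still requires $\varepsilon^{-2}$ transitions per state, up to a logarithm. The exponent in the requirement on $N$ in Theorem 1 is also optimal for $\rho^\star$, up to logarithms.

## VI. Proofs of main results

### A. Upper bounds

The following lemma turns a ratio estimator into a performance guarantee.

**Lemma 4.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with a ratio estimator of accuracy $\beta$ and size $B$, and with $\zeta=u_0/(2C_\mu|\mathbb A|)$, where $u_0\in(0,1]$ satisfies $\phi(u_0)\le\beta$. If $N\ge CB^2u_0^{-5}$, then with probability at least $1-\delta$,*

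$$\|J^{\hat\pi}-J^*\|_{1,\mu}\le\frac{10d_{\mathcal F}+14\beta}{(1-\gamma)^2}.$$

*Proof of Theorem 1.* Apply Lemma 4 with the estimator of Lemma 2 and $u_0=e^{-L}$. ∎

*Proof of Theorem 3, part 1.* Apply Lemma 4 with the estimator of Lemma 3 and $u_0=1/m$. Its requirement has the form $N\ge C_1e^{C_1k}m^5$, with $C_1$ absolute. Choose

$$k=\min\big\{m,\ \max\{1,\lfloor(\log N)/(6C_1)\rfloor\}\big\}.$$

Since $N\ge Cm^6$ gives $N/m^5\ge C^{5/6}N^{1/6}$, the requirement holds when $C$ is large. ∎

### B. Lower bounds

Both lower bounds use the same reduction.

**Lemma 5.** *Let $\Pi_0,\Pi_1$ be finitely supported priors on laws over a set $\mathcal X\subset[0,1]$ of at most four points. Suppose that $\rho\equiv v_e$ on the support of $\Pi_e$, with $v_0\ne v_1$. Put $M_e=\int\nu^{\otimes m}\,\Pi_e(d\nu)$, and suppose that $n\,\mathrm{TV}(M_0,M_1)\le1/2$. Then every algorithm has, on some elementary instance, error at least $\gamma|v_1-v_0|/8$ with probability at least $1/4$.*

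*Proof of Theorem 2.* Choose $z\ge0$ with $\phi(e^{-z})\min\{1,(1+z)/m\}\ge r_\phi(m)/2$. Put $\Theta=(1+z)/2$ and $a=\phi(e^{-z})/22$. We construct a curve of laws along which the risk alternates between two values.

For $\theta\in[0,\Theta]$, let $\nu_\theta$ be the law on $\{0,\frac13,\frac23,1\}$ with $\mathbb P(X\ge l/3)=u_l(\theta)$, where

$$u_2(\theta)=\tfrac14e^{\theta-\Theta},\qquad u_3(\theta)=\tfrac18e^{-\theta-\Theta},\qquad u_1=\tfrac78-u_2-u_3.$$

Its mean is $7/24$. For all $\theta,\eta\in[0,\Theta]$ we have $u_1(\theta)\ge u_2(\eta)\ge2u_3(\theta)$. Define the distortions

$$g_\eta(u)=\tfrac12\min\{1,u/u_2(\eta)\}+\tfrac12\min\{1,u/u_3(\eta)\}.$$

Evaluating (2) gives

$$A(\eta,\theta)\triangleq\rho_{g_\eta}(\nu_\theta)-\frac7{24}=\frac38+\frac16\Big(e^{-|\theta-\eta|}+\frac{u_3(\theta)}{u_2(\eta)}\Big).$$

Hence $\frac12\le A(\eta,\eta)\le1$. When $\theta$ moves away from $\eta$, the quotient in this formula increases by at most $\frac12(1-e^{-|\theta-\eta|})$. Therefore

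$$A(\eta,\eta)-A(\eta,\theta)\ge\tfrac1{12}\big(1-e^{-|\theta-\eta|}\big).\tag{3}$$

Let $\theta_i=i\Theta/(2m+1)$ for $0\le i\le2m+1$, and let $\Delta=(1-e^{-\theta_1})/12$. Set $t_j=a/2$ for odd $j$ and $t_j=(1-\Delta)a/2$ for even $j$. Set $\lambda_j=t_j/A(\theta_j,\theta_j)\le a$. Let $\rho'$ be the risk measure generated by the distortions $u\mapsto(1-\lambda_j)u+\lambda_jg_{\theta_j}(u)$.

At $\nu_{\theta_i}$, the $j$th distortion gives the value $\frac7{24}+\lambda_jA(\theta_j,\theta_i)$. The second term equals $t_i$ when $j=i$. When $j\ne i$, it is at most $(1-\Delta)t_j\le t_i$ by (3). Thus $\rho'(\nu_{\theta_i})=\frac7{24}+t_i$. The two values differ by $a\Delta/2\ge r_\phi(m)/C$.

Since $8e\le22$, the tail function of $\rho'$ is at most

$$u+a\min\{1,8e^{1+z}u\}\le u+\phi(e^{-z})\min\{1,e^zu\}\le2\phi(u).$$

Finally, put $x_i=e^{\theta_i}$. Every entry of $e^{m\theta}\nu_\theta^{\otimes m}$ is a polynomial of degree at most $2m$ in $e^\theta$. Its divided difference at the $2m+2$ points $x_i$ vanishes:

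$$\sum_i\frac{x_i^m}{\prod_{j\ne i}(x_i-x_j)}\,\nu_{\theta_i}^{\otimes m}=0.$$

The coefficients alternate in sign, and taking total mass shows that they sum to zero. Normalizing the even and odd coefficients gives priors with $M_0=M_1$. Lemma 5 now applies for every $n$. ∎

*Proof of Corollary 1.* Suppose that a density in the envelope gives mass $v$ to an event of probability $u$. Data processing for relative entropy gives $v\log(1/u)-\log2\le D$. Hence $\phi(u)\log(e/u)\le D+2$.

For the converse, apply Theorem 2 to $\phi(u)=\min\{1,e^Du/2\}$. The resulting risk measure has densities at most $e^D$, so it obeys the entropy bound. Taking $u=2e^{-D}$ in (1) gives $r_\phi(m)\ge\min\{1,D/m\}$. ∎

*Proof of Theorem 3, part 2.* Let $b\le1/100$ be a small absolute constant. For $x\in[-b,b]^2$, let $\nu_x$ be the law on $\{0,\frac12,1\}$ with $\mathbb P(X=1)=\frac13+x_1$ and $\mathbb P(X\ge\frac12)=\frac23+x_2$.

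Consider the points $x^{h,i}=h(3i+1,-5i)$ that lie in this square, where $h\in\{2^{-1},2^{-2},\dots\}$ and $i\ge0$ is an integer. Put $H(x^{h,i})=h/32$ for odd $i$ and $H(x^{h,i})=0$ for even $i$. At $x^{h,i}$ we have $5x_1+3x_2=5h$. Distinct points with scales $h\ge h'$ are therefore at $\ell_1$ distance at least $h/2$. So $H$ is $\frac1{16}$-Lipschitz, and it extends to a $\frac1{16}$-Lipschitz map $[-b,b]^2\to[0,b]$.

Let $g_x$ interpolate linearly between the points

$$(0,0),\quad\big(\tfrac13+x_1,\ \tfrac12+\tfrac54x_1+H(x)\big),\quad\big(\tfrac23+x_2,\ \tfrac56+\tfrac34x_2+H(x)\big),\quad(1,1).$$

For small $b$, its three slopes are within $\frac18$ of $\frac32$, $1$ and $\frac12$. Thus $g_x$ is a distortion and $g_x(u)\le2u$. Let $\rho^\star$ be generated by all the $g_x$.

The slopes at the first knot lie at least $\frac18$ above and below $\frac54$. The same holds at the second knot with $\frac34$. Concavity gives

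$$\rho_{g_x}(\nu_y)\le\tfrac23+\tfrac18(5y_1+3y_2)+H(x)-\tfrac1{16}\|x-y\|_1,$$

with equality at $x=y$. Hence $\rho^\star(\nu_y)=\frac23+\frac18(5y_1+3y_2)+H(y)$. For fixed $h$, the risk at $x^{h,i}$ alternates between two values that are $h/32$ apart.

Put $K=\min\{m+1,\lceil\log(4n)\rceil\}$. Let $h$ be the largest power of two with $5Kh\le\frac b2\sqrt{K/m}$. The points $x^{h,0},\dots,x^{h,K}$ lie in the square. Define $\Pi_e$ by drawing $i$ from $\mathrm{Binomial}(K,\frac12)$ conditioned on parity $e$. These two priors agree on polynomials in $i$ of degree below $K$.

Write $1+\xi_i$ for the density of $\nu_{x^{h,i}}$ with respect to the uniform law on the three points. Under that law, $\xi_i$ has mean zero and

$$\|\xi_i\|_2^2\le18(5Kh)^2\le K/(e^3m).$$

Moreover, $\xi_i$ is affine in $i$. Expand $\prod_{l\le m}(1+\xi_i(X_l))$ over subsets of $\{1,\dots,m\}$. Terms from different subsets are orthogonal, and subsets of size below $K$ cancel in $M_1-M_0$. Thus

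$$\mathrm{TV}(M_0,M_1)^2\le\sum_{j=K}^m\binom mj\Big(\frac K{e^3m}\Big)^j\le\sum_{j=K}^me^{-2j}.$$

The distance is zero if $K>m$, and at most $2e^{-K}\le1/(2n)$ otherwise. Lemma 5 applies with gap $h/32\ge1/(C\sqrt{mK})$. ∎

## VII. Conclusion

Solving a risk-aware MDP by simulation does not require an accurate risk estimate at any single state. With enough states, the worst-case error is $r_\phi(m)$ up to logarithms, and rare events enter only through the logarithm of their probability. For bounded envelopes, the trade-off between states and transitions is determined up to constants.

Two gaps remain. We do not know whether the factor $\log^5m$ can be removed for unbounded envelopes, and we have not optimized the dependence on the discount factor.

## Appendix

We use three classical results.

**Fact 1.**

1. A polynomial $Q$ of degree at most $m$ satisfies $\|Q'\|_\infty\le2m^2\|Q\|_\infty$ on $[0,1]$ (Markov's inequality [21]).
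2. For every integer $k\ge1$, there is a probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $k$ and has second moment at most $C/k^2$ (the Jackson kernel [21]).
3. The empirical distribution function of $l$ i.i.d. observations satisfies $\mathbb E\|\hat F-F\|_\infty^2\le1/l$ [20].

### Proof of Lemma 1

The Bernoulli laws with parameters $0$ and $u$ have risks at least $3\varepsilon$ apart. An estimator as in part 1 forces their $m$-fold products to be at total variation distance at least $1/2$. That distance is at most $mu$.

For part 2, the mean of $\hat\rho$ under $\mathrm{Bernoulli}(t)$ is a polynomial $Q(t)$ of degree at most $m$, with $|Q|\le2$ on $[0,1]$. By Fact 1, $\varepsilon\le Q(u)-Q(0)\le4m^2u$. ∎

### Proof of Lemma 2

If $m$ is below an absolute constant, take $U=0$ and $W=1$. Otherwise, let $q=2^h\le m$ be a grid size to be chosen later. Put $\Lambda=2mr_\phi(m)\ge2$. By (1) and $L\le m$, we have $\phi(e^{-z})\le\Lambda/(1+z)$ for $0\le z\le L$. For $g\in\mathcal G$ and $z\le z'$, concavity gives $g(e^{-z'})\ge e^{z-z'}g(e^{-z})$. Therefore

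$$0\le g(e^{-z})-g(e^{-z'})\le\frac{\Lambda(z'-z)}{1+z},\qquad0\le z\le z'\le L.\tag{4}$$

*Step 1: discretization.* For $0\le i\le q$, define

$$\sigma_i=e^{-L}+(1-e^{-L})\,\nu([i/q,1]),\qquad z_i=-\log\sigma_i.$$

Then $0=z_0\le\dots\le z_q\le L$. For any $z'\in[0,L]^q$, monotone or not, put

$$R(z')=\sup_{g\in\mathcal G}\frac1q\sum_{i=1}^qg(e^{-z_i'})\in[0,1].$$

Rounding $X$ down to the grid changes its risk by at most $1/q$. By subadditivity of $g$, increasing its argument by at most $e^{-L}$ increases its value by at most $\phi(e^{-L})$. Hence

$$|R(z)-\rho(\nu)|\le1/q+r_\phi(m).\tag{5}$$

*Step 2: a short description of $z$.* Consider the dyadic integer intervals $I=(a,b]\subset(0,q]$, and put $y_I=z_b-z_a\in[0,L]$. Give each interval the set of *nodes*

$$\mathcal Y_I=\Big\{q^{-1}\Big[\big(1+\tfrac1{8|I|}\big)^l-1\Big]:l=0,1,\dots\Big\}\cap[0,L].$$

Some node is within $(y_I+1/q)/(8|I|)$ of $y_I$, and distinct nodes are at least $1/(8q^2)$ apart. The total number of nodes is

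$$M\le\sum_I\big(1+9|I|\log(1+qL)\big)\le Cq\log^2m.$$

Call a node *good* if it is within $(y_I+1/q)/(4|I|)$ of $y_I$.

The binary expansion of $i$ partitions $(0,i]$ into a family $\mathcal I_i$ of dyadic intervals of distinct lengths. An interval $I=(a,b]$ can belong to $\mathcal I_i$ only if $b\le i<b+|I|$. Given a choice $\hat y$ of one node for each interval, define

$$\hat z_i=\min\Big\{L,\sum_{I\in\mathcal I_i}\hat y_I\Big\}.$$

If all the chosen nodes are good, then

$$|\hat z_i-z_i|\le\sum_{I\in\mathcal I_i}\frac{y_I+1/q}{4|I|}\le\frac{1+z_i}2.$$

In that case (4) gives

$$|R(\hat z)-R(z)|\le\frac{2\Lambda}q\sum_{i=1}^q\frac{|\hat z_i-z_i|}{1+z_i}\le\frac\Lambda{2q}\sum_{I=(a,b]}\frac{y_I+1/q}{1+z_b}.$$

Now $y_I/(1+z_b)\le\log(1+z_b)-\log(1+z_a)$, which telescopes over the intervals of each length. There are $h+1$ lengths and fewer than $2q$ intervals. Thus

$$|R(\hat z)-R(z)|\le\frac\Lambda{2q}\big[(h+1)\log(1+L)+2\big].\tag{6}$$

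*Step 3: polynomial weights that favor good nodes.* For $I=(a,b]$ and $y\in\mathcal Y_I$, define

$$\ell_{I,y}(\nu)=e^{-y/2}\sigma_a-e^{y/2}\sigma_b=2\sqrt{\sigma_a\sigma_b}\,\sinh\frac{y_I-y}2.$$

This is the expectation of a known function of $X$ that is bounded by $e^{L/2}$. Let $k$ be the smallest even integer with $2^k\ge Mq$, and put

$$w_{I,y}(\nu)=\prod_{y'\in\mathcal Y_I\setminus\{y\}}\ell_{I,y'}(\nu)^k\ge0.$$

Let $y^*$ be a node nearest to $y_I$. Every other node $y'$ is at least $1/(16q^2)$ from $y_I$, so

$$|\ell_{I,y'}|\ge e^{-L}/(16q^2).\tag{7}$$

In particular, $w_{I,y^*}>0$. A node $y$ that is not good is at least twice as far from $y_I$ as $y^*$ is. Since $\sinh2t\ge2\sinh t$ for $t\ge0$,

$$w_{I,y}/w_{I,y^*}=(\ell_{I,y^*}/\ell_{I,y})^k\le2^{-k}.$$

Define

$$\bar W(\nu)=\sum_{\hat y}\prod_Iw_{I,\hat y_I}(\nu),\qquad\bar U(\nu)=\sum_{\hat y}R(\hat z(\hat y))\prod_Iw_{I,\hat y_I}(\nu).$$

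The ratio $\bar U/\bar W$ is the mean of $R(\hat z)$ when the nodes are drawn independently with probabilities proportional to their weights. All of them are good except with probability at most $M2^{-k}\le1/q$. Combining this with (5) and (6) gives

$$|\bar U/\bar W-\rho(\nu)|\le r_\phi(m)+C\Lambda q^{-1}\log^2m.\tag{8}$$

*Step 4: unbiased estimation.* We have $kM\le Cq\log^3m$. So we can choose $q\ge m/(C\log^3m)$ with $kM\le m$, and (8) then gives the stated accuracy.

The coefficients $R(\hat z(\hat y))$ do not depend on $\nu$. Each of the at most $2^M$ terms of $\bar U$ and $\bar W$ contains at most $m$ factors $\ell_{I,y}$. Estimate each factor of a term from a different observation. This gives unbiased estimators of $\bar U$ and $\bar W$, both bounded by $2^me^{Lm/2}$.

By (7), $\bar W\ge(16q^2e^L)^{-m}$. Multiplying both estimators by $(16q^2e^L)^m$ gives $\mathbb EW\ge1$ and the stated size. ∎

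### Proof of Lemma 3

If $m$ is below an absolute constant, take $U=0$. Otherwise, after decreasing $k$ by at most a constant factor, we may assume that $k\le m/640^2$.

*Step 1: a Lipschitz representation.* Write $S_\nu(t)=\nu((t,1])$ and $\psi_\nu(\eta)=\int_\eta^1S_\nu$. Each $g\in\mathcal G$ has the form $g(u)=\int_{(0,1]}\min\{u,\tau\}\,\alpha_g(d\tau)$, where $\alpha_g$ is a positive measure of mass $g'(0+)\le\kappa$. Moreover,

$$\int_0^1\min\{S_\nu,\tau\}=\min_{0\le\eta\le1}\{\tau\eta+\psi_\nu(\eta)\}.$$

Substitute these expressions into (2), allow any continuous function in place of $\psi_\nu$, and clip the result to $[0,1]$. This defines a functional $R$ that is $\kappa$-Lipschitz in the supremum norm and satisfies $R(\psi_\nu)=\rho(\nu)$.

*Step 2: reduction to few coordinates.* Let $h=\lfloor\frac12\log_2k\rfloor$. Let $\chi_I$ be the Haar functions, with values $\pm1$ on $I$, for dyadic intervals $I\subset[0,1]$ of length $2^{-j}$ with $0\le j\le h$. Include the constant function as an extra member of level $j=0$. There are at most $2\sqrt k$ functions in total. Put

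$$b_I(x)=|I|^{-1}\int_0^x\chi_I,\qquad H_I(\eta)=\int_\eta^1\chi_I.$$

Within level $j$, we have $\sum_I|b_I|\le2$ and $\sum_I|H_I|\le2^{1-j}$ pointwise.

Let $\hat\nu$ be the empirical law of the first $\lfloor m/2\rfloor$ observations, and put $V=\|S_\nu-S_{\hat\nu}\|_\infty$. Fact 1 gives $\mathbb EV^2\le3/m$. The numbers $x_I=\int b_I\,d(\nu-\hat\nu)$ are the Haar coefficients of $S_\nu-S_{\hat\nu}$, so $|x_I|\le V$. The function $\sum_Ix_IH_I$ interpolates $\psi_\nu-\psi_{\hat\nu}$ linearly at mesh $2^{-h-1}$. Its error is therefore at most $V/\sqrt k$.

Put $w=\sqrt{k/m}$. Let $\sigma$ be the triangle wave of period $4w$ that equals the identity on $[-w,w]$, and define

$$G(y)=R\Big(\psi_{\hat\nu}+\sum_I\sigma(y_I)H_I\Big).$$

Since $|\sigma(x_I)-x_I|\le2(V-w)_+\le V^2/w$, we obtain

$$\mathbb E|G(x)-\rho(\nu)|\le\kappa\,\mathbb E\big[V/\sqrt k+4V^2/w\big]\le C\kappa/\sqrt{mk}.\tag{9}$$

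*Step 3: trigonometric approximation.* In each coordinate of level $j$, convolve $G$ with the kernel of Fact 1 of degree $\lceil k2^{-j/4}\rceil$, rescaled to period $4w$. Call the result $\tilde G$. At level $j$, the largest displacement has mean at most $C2^{j/2}w/(k2^{-j/4})$, by the second moment bound. Hence

$$\|\tilde G-G\|_\infty\le C\kappa\sum_j2^{-j}\,2^{3j/4}\,w/k\le C\kappa/\sqrt{mk}.\tag{10}$$

We have $\tilde G(y)=\sum_\omega a_\omega e^{\mathrm i\langle\omega,y\rangle}$, with $|a_\omega|\le1$ and at most $(2k+1)^{2\sqrt k}$ terms. At level $j$, the frequencies satisfy $|\omega_I|\le\pi k2^{-j/4}/w$. Thus $\xi_\omega=\sum_I\omega_Ib_I$ satisfies $\|\xi_\omega\|_\infty\le40\sqrt{mk}$, and

$$\tilde G(x)=\sum_\omega a'_\omega\exp\Big(\mathrm i\int\xi_\omega\,d\nu\Big).$$

The coefficients $a'_\omega$ have modulus at most one and are computable from $\hat\nu$.

*Step 4: estimation.* Let $X_1,\dots,X_{m'}$ be the remaining observations, and put $\lambda=m'/8$. Our restriction on $k$ gives $\|\xi_\omega\|_\infty\le\lambda$. Define

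$$Z_\omega=e^{-\lambda}\sum_{l=0}^{m'}\frac1{l!}\prod_{t=1}^l\big(\lambda+\mathrm i\xi_\omega(X_t)\big),\qquad U=\operatorname{Re}\sum_\omega a'_\omega Z_\omega.$$

Then $|Z_\omega|\le\exp(\|\xi_\omega\|_\infty^2/(2\lambda))$, so $|U|\le e^{Ck}$. By independence, $\mathbb EZ_\omega$ differs from $\exp(\mathrm i\int\xi_\omega\,d\nu)$ by at most

$$\sum_{l>m'}\frac{(2\lambda)^l}{l!}\le C(e/4)^{m/2}.$$

The sum of these errors over $\omega$ is at most $C/m$. Together with (9) and (10), this proves the lemma. ∎

### Proof of Lemma 4

We may assume that $\beta\le1$, since the conclusion is otherwise trivial. Divide the numerator and denominator of each $\Gamma$ by $n$. This gives at most $8|\mathcal F|^2|\mathbb A|/\beta$ averages of i.i.d. variables bounded by $2B$. By Hoeffding's inequality, all are within $\beta\zeta/6$ of their means with probability at least $1-\delta$, provided that

$$n\ge288B^2(\beta\zeta)^{-2}\log\frac{16|\mathcal F|^2|\mathbb A|}{\beta\delta}.$$

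This follows from the hypothesis because $u_0\le\beta$. We work on this event.

By Definition 1, each denominator has mean at least $\zeta$. The ratio of the two means is within $\beta$ of a weighted average of $(f-Tf)(\cdot,a)$ over $E$, with positive weights $\mathbb E[W_i\mid s_i=s]$. In particular, that ratio has absolute value at most $2$, and sampling changes it by at most $\beta$. So *every $\Gamma(f,a,E)$ is within $2\beta$ of a weighted average of $(f-Tf)(\cdot,a)$ over $E$.*

Let $f^\circ\in\mathcal F$ attain $d_{\mathcal F}$. Then $\|f^\circ-Tf^\circ\|_\infty\le2d_{\mathcal F}$. By the choice of $\hat f$, the weighted average of $\hat f-T\hat f$ on each of its test sets has absolute value at most $2d_{\mathcal F}+4\beta$.

Put $G(s)=\max_a|\hat f-f^\circ|(s,a)$. Let $t$ be the smallest nonnegative multiple of $\beta$ for which all the sets $\{\pm(\hat f-f^\circ)(\cdot,a)>t\}$ have measure below $\zeta$. Then $\mu(G>t)\le u_0/C_\mu$. Since $G\le t+\mathbf 1\{G>t\}$, Assumption 1 gives

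$$\|G\|_{1,\mu}\le t+\beta,\qquad\rho(G(Y^{s,a}))\le t+\phi(u_0)\le t+\beta\quad\text{for all }(s,a).\tag{11}$$

In particular, $\|T\hat f-Tf^\circ\|_\infty\le\gamma(t+\beta)$.

If $t>0$, one of the sets at level $t-\beta$ is a test set. Throughout that set, with the corresponding sign and action,

$$\pm(\hat f-T\hat f)>t-\beta-2d_{\mathcal F}-\gamma(t+\beta).$$

Comparing with the bound on its weighted average gives $(1-\gamma)t\le4d_{\mathcal F}+6\beta$. This also holds when $t=0$.

Finally, let $\Delta=J^{\hat\pi}-J^*\ge0$ and $\bar\Delta=\sup_{s,a}\rho(\Delta(Y^{s,a}))$. Greediness and subadditivity give

$$\Delta\le2G+2d_{\mathcal F}+\gamma\bar\Delta.$$

Apply $\rho$ to this inequality and use (11) to get $\bar\Delta\le2(t+\beta+d_{\mathcal F})/(1-\gamma)$. Integrating the same inequality against $\mu$ then gives

$$\|\Delta\|_{1,\mu}\le\frac{2(t+\beta+d_{\mathcal F})}{1-\gamma}\le\frac{10d_{\mathcal F}+14\beta}{(1-\gamma)^2}.\qquad∎$$

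### Proof of Lemma 5

Put $\bar v=(v_0+v_1)/2$. Make each $x\in\mathcal X\cup\{\bar v\}$ an absorbing state with cost $(1-\gamma)x$, so that its risk-to-go is $x$. Add $2n^2$ decision states with zero cost. At a decision state $s$, action 1 draws the next state from a law $\nu_s$ on $\mathcal X$, and action 2 leads to $\bar v$. Let $\mu$ spread half of its mass uniformly over each of the two kinds of state. Assumption 1 holds with $C_\mu=10$.

For $e\in\{0,1\}$, define $f_e(x,\cdot)=x$ at absorbing states. At decision states, define $f_e(s,1)=\gamma v_e$ and $f_e(s,2)=\gamma\bar v$. Let $\mathcal F=\{f_0,f_1\}$. Under hypothesis $e$, draw the laws $\nu_s$ independently from $\Pi_e$. For every draw, $Tf_0=Tf_1=f_e$, so the instance is elementary.

The sampled states have the same law under both hypotheses. A decision state is repeated with probability at most $1/4$. When none is repeated, the batches for action 1 at the decision states are independent with law $M_e$. The expected number of sampled decision states is $n/2$. Hence the two laws of the data are at total variation distance at most

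$$\tfrac14+\tfrac n2\,\mathrm{TV}(M_0,M_1)\le\tfrac12.$$

The two hypotheses have opposite optimal actions. Under one of them, therefore, the returned policy is wrong on at least half of the decision states with probability at least $1/4$. These states have $\mu$-mass at least $1/4$, and each wrong action loses $\gamma|v_1-v_0|/2$. Averaging over the laws $\nu_s$ yields a fixed instance with the stated property. ∎
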